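\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\var}{\mathrm{var}}
\newcommand{\Prand}{P^{\mathrm{rand}}}
\newcommand{\Pstrat}{P^{\mathrm{strat}}}

\begin{document}

\title{A note on two-kernel scans and the harmonic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe that the variance operator of a Markov chain alternating between
two reversible kernels is the harmonic mean of the variance operators of the
two kernels. Andrieu's theorem, that alternating is at least as good as
choosing a kernel at random, then follows from the convexity and monotonicity
of the inverse. The same identity gives the ordering of Maire, Douc and Olsson,
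and a sharp comparison with random scans having unequal selection
probabilities.
\end{abstract}

\noindent\textbf{\textit{Keywords}}: Markov chain Monte Carlo, deterministic
scan, random scan, Peskun order, harmonic mean.

\section{Introduction}

Given two Markov chain Monte Carlo updates for the same target, should one use
them in turn or toss a coin at each step? To make the question precise, let
$\Pi_1$ and $\Pi_2$ be Markov kernels on a measurable space
$(\mathsf X,\mathcal X)$, both reversible with respect to a probability
distribution $\pi$. The random scan is the chain $\{X_i,i\ge0\}$ with transition
\[
\Prand=\tfrac12(\Pi_1+\Pi_2)\;,
\]
and the deterministic scan, denoted $\Pstrat$, is the chain whose successive
transitions are $\Pi_1,\Pi_2,\Pi_1,\ldots$. In both cases we take $X_0\sim\pi$
and estimate $\pi(f)$ by $S_M(f)=M^{-1}\sum_{i=0}^{M-1}f(X_i)$. The two
schemes $P^\star\in\{\Prand,\Pstrat\}$ are compared through
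\[
\var(f,P^\star)=\lim_{M\to\infty}\var_\pi\bigl(M^{1/2}S_M(f)\bigr)\;,
\]
provided that this limit exists in $[0,\infty]$.

Andrieu \cite[Theorem 6]{andrieu2015} (see \cite{andrieu2016} for the journal
version) proved that the deterministic scan is never the worse of the two; the
statement is Theorem~\ref{thm:main} below. The case of the Gibbs sampler, where
the kernels are projections, is due to Greenwood, McKeague and Wefelmeyer
\cite{gmw} and was revisited by Qin \cite{qin} using the theory of two
projections. For general kernels the only proof known to us is Andrieu's. It
embeds the deterministic scan in a homogeneous chain on a product space,
identifies the random scan with the self-adjoint part of that chain, and applies
a variational formula for the resolvent of a non-reversible operator. An
enlarged state space is also used in \cite{andrieu2015,al} to reprove the Peskun
type ordering of Maire, Douc and Olsson \cite{mdo}.

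Our proof needs no embedding, no splitting into self-adjoint and skew parts and
no non-reversible variational formula. We simply sum the series of
autocovariances. The sum is the quadratic form of an operator which, with
$A=\lambda\Pi_1$ and $B=\lambda\Pi_2$ for a discount factor $\lambda<1$, has
inverse
\[
(I+A)^{-1}+(I+B)^{-1}-I
\]
(Lemma~\ref{lem:identity}). The two kernels now appear in separate terms.
Passing to the random scan replaces each of $A$ and $B$ by their average, so the
theorem reduces to the inequality between the arithmetic and harmonic means of
$I+A$ and $I+B$. The result of \cite{mdo} can be read off the same expression
(Theorem~\ref{thm:mdo}). The identity itself is classical in combinatorics, as
the generating function of words with no two adjacent letters equal, or Smirnov
words \cite{csv}, \cite[Chapter III]{fs}. To our knowledge its use for comparing
scans is new.

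\section{Harmonic mean representation}

We work in the real Hilbert space $L^2(\mathsf X,\pi)$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write
$L^2_0(\mathsf X,\pi)$ for the subspace of centred functions. A
$\pi$-reversible kernel acts on $L^2(\mathsf X,\pi)$ as a self-adjoint operator
of norm at most one. For bounded self-adjoint operators, $G\preceq H$ means that
$\langle g,Gg\rangle\le\langle g,Hg\rangle$ for all $g$. We call $G$ positive
definite if $G\succeq\varepsilon I$ for some $\varepsilon>0$, in which case it
has a bounded inverse.

For $f\in L^2_0(\mathsf X,\pi)$ and $s\ge1$ the lag $s$ autocovariances of the
deterministic scan are
\[
c_1(s)=\langle f,\underbrace{\Pi_1\Pi_2\Pi_1\cdots}_{s\text{ factors}}f\rangle
\qquad\text{and}\qquad
c_2(s)=\langle f,\underbrace{\Pi_2\Pi_1\Pi_2\cdots}_{s\text{ factors}}f\rangle\;.
\]
As in \cite{andrieu2015}, the discounted variances are defined for
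$\lambda\in[0,1)$ by
\begin{align}
\var_\lambda(f,\Pstrat)&=\|f\|^2+\sum_{s=1}^\infty\lambda^s
  \bigl(c_1(s)+c_2(s)\bigr)\;,\label{eq:strat}\\
\var_\lambda(f,\Prand)&=\|f\|^2+2\sum_{s=1}^\infty\lambda^s
  \bigl\langle f,(\Prand)^sf\bigr\rangle\;.\label{eq:rand}
\end{align}
Their link with the asymptotic variances is standard \cite{kv,tierney,mdo}. It
involves no comparison between the scans, and we recall its proof in the
appendix.

\begin{prop}\label{prop:limit}
Let $f\in L^2_0(\mathsf X,\pi)$. Then $\var(f,\Prand)$ exists in $[0,\infty]$
and equals $\lim_{\lambda\uparrow1}\var_\lambda(f,\Prand)$. If
\begin{equation}\label{eq:summable}
\sum_{s=1}^\infty\bigl(|c_1(s)|+|c_2(s)|\bigr)<\infty\;,
\end{equation}
then $\var(f,\Pstrat)$ exists, is finite and equals
$\lim_{\lambda\uparrow1}\var_\lambda(f,\Pstrat)$.
\end{prop}

For operators $A$ and $B$ of norm less than one, consider the sum of all their
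alternating products,
\[
V(A,B)=I+(A+B)+(AB+BA)+(ABA+BAB)+\cdots\;,
\]
which converges absolutely in operator norm.

\begin{lem}\label{lem:identity}
The operator $V(A,B)$ is invertible and
\begin{equation}\label{eq:identity}
V(A,B)^{-1}=(I+A)^{-1}+(I+B)^{-1}-I\;.
\end{equation}
\end{lem}

\begin{proof}
Each alternating word, the empty one included, consists in exactly one way of an
optional $B$, a power of $AB$ and an optional $A$. Hence
\[
V(A,B)=(I+B)(I-AB)^{-1}(I+A)\;,
\]
whose inverse is $(I+A)^{-1}(I-AB)(I+B)^{-1}$. Now substitute
$I-AB=(I+B)+(I+A)-(I+A)(I+B)$.
\end{proof}

Comparing the definition of $V$ with \eqref{eq:strat} and \eqref{eq:rand} term
by term, we obtain the representation announced in the introduction.

\begin{cor}\label{cor:harmonic}
Let $f\in L^2_0(\mathsf X,\pi)$, $\lambda\in[0,1)$, $A=\lambda\Pi_1$,
$B=\lambda\Pi_2$ and $P=(A+B)/2$. Then
\[
\var_\lambda(f,\Pstrat)=\langle f,V(A,B)f\rangle\;,\qquad
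\var_\lambda(f,\Prand)=\langle f,V(P,P)f\rangle\;,
\]
and $V(A,B)$ is the harmonic mean of $V(A,A)$ and $V(B,B)$, that is
\[
V(A,B)^{-1}=\tfrac12\bigl(V(A,A)^{-1}+V(B,B)^{-1}\bigr)\;.
\]
\end{cor}

The only other ingredient is a textbook fact \cite[Chapter V]{bhatia}. We
include the usual proof, based on a formula attributed to Bellman which also
appears in \cite{cps,andrieu2015}.

\begin{lem}\label{lem:inverse}
On positive definite operators the map $G\mapsto G^{-1}$ is decreasing and
convex for the order $\preceq$.
\end{lem}

\begin{proof}
Expanding $\langle g-G^{-1}h,G(g-G^{-1}h)\rangle\ge0$ shows that for any $h$
\[
\langle h,G^{-1}h\rangle=\max_g\,\bigl[2\langle h,g\rangle-\langle g,Gg\rangle\bigr]\;,
\]
and a maximum of decreasing affine functions of $G$ is decreasing and convex.
\end{proof}

We can now prove the main result.

\begin{thm}[Andrieu]\label{thm:main}
For any $f\in L^2_0(\mathsf X,\pi)$ and $\lambda\in[0,1)$,
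\[
\var_\lambda(f,\Prand)\ge\var_\lambda(f,\Pstrat)\;.
\]
If moreover \eqref{eq:summable} holds, then $\var(f,\Prand)\ge\var(f,\Pstrat)$.
\end{thm}

\begin{proof}
Let $A$, $B$ and $P$ be as in Corollary~\ref{cor:harmonic}. The operators $I+A$,
$I+B$ and $I+P$ lie between $(1-\lambda)I$ and $(1+\lambda)I$. By
\eqref{eq:identity} and Lemma~\ref{lem:inverse},
\begin{align*}
V(A,B)^{-1}&=(I+A)^{-1}+(I+B)^{-1}-I\\
&\succeq2(I+P)^{-1}-I=V(P,P)^{-1}\succeq\frac{1-\lambda}{1+\lambda}\,I\;.
\end{align*}
Taking inverses gives $V(A,B)\preceq V(P,P)$, which is the first statement. The
second follows on letting $\lambda\uparrow1$, by Proposition~\ref{prop:limit}.
\end{proof}

The proof is complete, and the rest of the note collects other consequences of
\eqref{eq:identity}. For the Gibbs sampler $\Pi_i^2=\Pi_i$, so that
$(I+\lambda\Pi_i)^{-1}=I-\lambda\Pi_i/(1+\lambda)$. With
$\lambda'=2\lambda/(1+\lambda)$ the identity becomes
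$V(A,B)^{-1}=I-\lambda'\Prand$, and therefore
\[
\var_{\lambda'}(f,\Prand)=2\var_\lambda(f,\Pstrat)-\|f\|^2\;.
\]
This is a discounted form of the relation found in \cite{gmw}.

\begin{rem}
Qin \cite{qin} points out that the arguments of \cite{gmw,andrieu2016} rely on
the two kernels being selected with equal probabilities, and treats unequal
probabilities for the Gibbs sampler. Our argument covers them for arbitrary
reversible kernels. Let $r\in(0,1)$, $\kappa=2\max\{r,1-r\}$ and
$P_r=(1-r)A+rB$. Since $V(A,A)^{-1}$ and $V(B,B)^{-1}$ are positive definite,
convexity gives
\[
V(P_r,P_r)^{-1}\preceq(1-r)V(A,A)^{-1}+rV(B,B)^{-1}\preceq\kappa V(A,B)^{-1}\;,
\]
and taking inverses,
\[
\var_\lambda(f,\Pstrat)\le\kappa\,\var_\lambda\bigl(f,(1-r)\Pi_1+r\Pi_2\bigr)\;.
\]
The constant cannot be improved. By symmetry let $r\ge1/2$, and take $\Pi_1=I$,
$\Pi_2=(1-\varepsilon)I+\varepsilon\pi$ and $f\ne0$. As $\lambda\uparrow1$ the
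ratio of the two variances tends to $2r(2-\varepsilon)/(2-r\varepsilon)$, which
approaches $2r$ as $\varepsilon\downarrow0$.
\end{rem}

\section{The ordering of Maire, Douc and Olsson}

The theorem of \cite{mdo} extends the order of Peskun and Tierney
\cite{peskun,tierney} to alternating chains. The proofs in
\cite{andrieu2015,al} differentiate the variance along an interpolation between
the two samplers. With \eqref{eq:identity} the two can be compared directly.

\begin{thm}[Maire, Douc and Olsson]\label{thm:mdo}
Let $\check\Pi_1,\check\Pi_2$ be a second pair of $\pi$-reversible kernels, with
deterministic scan $\check P^{\mathrm{strat}}$, such that
$\Pi_i\preceq\check\Pi_i$ for $i\in\{1,2\}$. Then for any
$f\in L^2_0(\mathsf X,\pi)$ and $\lambda\in[0,1)$,
$\var_\lambda(f,\Pstrat)\le\var_\lambda(f,\check P^{\mathrm{strat}})$. If both
pairs satisfy \eqref{eq:summable}, then
$\var(f,\Pstrat)\le\var(f,\check P^{\mathrm{strat}})$.
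\end{thm}

\begin{proof}
Lemma~\ref{lem:inverse} gives
$(I+\lambda\Pi_i)^{-1}\succeq(I+\lambda\check\Pi_i)^{-1}\succeq(1+\lambda)^{-1}I$.
Summing over $i$ and using \eqref{eq:identity},
\[
V(\lambda\Pi_1,\lambda\Pi_2)^{-1}\succeq
V(\lambda\check\Pi_1,\lambda\check\Pi_2)^{-1}\succeq
\frac{1-\lambda}{1+\lambda}\,I\;.
\]
Take inverses, and apply Proposition~\ref{prop:limit} for the second statement.
\end{proof}

\section{Conclusions and perspectives}

For two reversible kernels used in turn, the inverse of the variance operator is
a sum of two terms, one for each kernel. Each term is a convex and decreasing
function of its kernel: convexity yields Andrieu's theorem and monotonicity
yields that of Maire, Douc and Olsson. Neither Theorem~\ref{thm:main} nor our
proof says anything about cycles of three or more kernels. The words produced by
such a cycle are no longer all the words without adjacent repetitions, and their
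sum need not be self-adjoint. It would be interesting to know which other rules
for selecting the next kernel lead to a separation like \eqref{eq:identity}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
For the random scan, the spectral theorem provides a finite positive measure
$\nu$ on $[-1,1]$ such that $\langle f,(\Prand)^sf\rangle=\int x^s\nu(\mathrm dx)$
for all $s\ge0$. Hence
\[
\var_\pi\bigl(M^{1/2}S_M(f)\bigr)=\int\phi_M(x)\,\nu(\mathrm dx)\;,\qquad
\var_\lambda(f,\Prand)=\int\frac{1+\lambda x}{1-\lambda x}\,\nu(\mathrm dx)\;,
\]
where
\[
\phi_M(x)=1+2\sum_{s=1}^{M-1}\Bigl(1-\frac sM\Bigr)x^s
=\frac{1+x}{1-x}-\frac{2x(1-x^M)}{M(1-x)^2}\;,
\]
the last expression being valid for $x\ne1$. As $M\to\infty$ and
$\lambda\uparrow1$, both integrands converge to $(1+x)/(1-x)$, understood as
$+\infty$ at $x=1$. On $[0,1]$ they are non-negative and increase to this limit,
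and on $[-1,0)$ they are uniformly bounded. By monotone and dominated
convergence, both integrals tend to
$\int(1+x)/(1-x)\,\nu(\mathrm dx)\in[0,\infty]$.

For the deterministic scan, $X_i\sim\pi$ for all $i$, and the covariance of
$f(X_i)$ and $f(X_{i+s})$ is $c_1(s)$ for even $i$ and $c_2(s)$ for odd $i$.
Hence
\[
\var_\pi\bigl(M^{1/2}S_M(f)\bigr)
=\|f\|^2+2\sum_{q=1}^2\sum_{s=1}^\infty w_{q,M}(s)\,c_q(s)\;,
\]
where $Mw_{1,M}(s)$ and $Mw_{2,M}(s)$ count respectively the even and the odd
integers $i$ with $0\le i\le M-1-s$. These weights lie in $[0,1]$ and tend to
$1/2$ as $M\to\infty$ for each $s$. Under \eqref{eq:summable}, dominated
convergence shows that this expression as $M\to\infty$, and \eqref{eq:strat} as
$\lambda\uparrow1$, both tend to $\|f\|^2+\sum_{s\ge1}(c_1(s)+c_2(s))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{andrieu2015} C. Andrieu. A note on one of the Markov chain Monte Carlo
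novice's questions. arXiv:1504.03467, 2015.

\bibitem{andrieu2016} C. Andrieu. On random- and systematic-scan samplers.
\emph{Biometrika}, 103(3):719--726, 2016.

\bibitem{al} C. Andrieu and S. Livingstone. Peskun--Tierney ordering for Markov
chain and process Monte Carlo: beyond the reversible scenario.
arXiv:1906.06197, 2019.

\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{cps} S. Caracciolo, A. Pelissetto and A. D. Sokal. Nonlocal Monte Carlo
algorithm for self-avoiding walks with fixed endpoints. \emph{J. Stat. Phys.},
60(1--2):1--53, 1990.

\bibitem{csv} L. Carlitz, R. Scoville and T. Vaughan. Enumeration of pairs of
sequences by rises, falls and levels. \emph{Manuscripta Math.}, 19:211--243,
1976.

\bibitem{fs} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}.
Cambridge University Press, 2009.

\bibitem{gmw} P. E. Greenwood, I. W. McKeague and W. Wefelmeyer. Information
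bounds for Gibbs samplers. \emph{Ann. Statist.}, 26(6):2128--2156, 1998.

\bibitem{kv} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive
functionals of reversible Markov processes and applications to simple
exclusions. \emph{Comm. Math. Phys.}, 104(1):1--19, 1986.

\bibitem{mdo} F. Maire, R. Douc and J. Olsson. Comparison of asymptotic
variances of inhomogeneous Markov chains with application to Markov chain Monte
Carlo methods. \emph{Ann. Statist.}, 42(4):1483--1510, 2014.

\bibitem{peskun} P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains.
\emph{Biometrika}, 60(3):607--612, 1973.

\bibitem{qin} Q. Qin. Analysis of two-component Gibbs samplers using the theory
of two projections. \emph{Ann. Appl. Probab.}, 34(5):4310--4341, 2024.

\bibitem{tierney} L. Tierney. A note on Metropolis--Hastings kernels for general
state spaces. \emph{Ann. Appl. Probab.}, 8(1):1--9, 1998.

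\end{thebibliography}

\end{document}
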